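\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\FS}{\mathcal{F}_{\mathcal{S}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\gowers}[2]{\textsc{Gowers}\left({#1},{#2}\right)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\title{A note on the exponent in the inverse theorem for stabilizer states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an $n$-qubit pure state with $\gowers{\ket{\psi}}{3}^8\geq\gamma$ has stabilizer fidelity at least $\gamma^{8}$. The best explicit bound we know of in earlier work is $\Omega(\gamma^{224})$. For the Bell difference sampling statistic, we lower the exponent from $112$ to less than $5.6$. For the $2k$-th moment of the Pauli spectrum we obtain the exponent $1+O(k^{-0.19})$. This is asymptotically optimal, since no moment admits an exponent below $1$.
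\end{abstract}

\section{Introduction}
The stabilizer fidelity $\FS(\ket{\psi})$ of an $n$-qubit pure state is the maximum of $|\langle\phi|\psi\rangle|^2$ over stabilizer states $\ket{\phi}$. This note is about the inequality that underlies the following task.
\begin{problem}[Tolerant testing]\label{prob:test}
Let $\varepsilon_1>\varepsilon_2$. Using copies of $\ket{\psi}$, distinguish $\FS(\ket{\psi})\geq\varepsilon_1$ from $\FS(\ket{\psi})\leq\varepsilon_2$ with probability at least $2/3$.
\end{problem}
The six-copy test of Gross, Nezami and Walter solves this problem when $\varepsilon_1$ is close to $1$ and $\varepsilon_2$ is suitably smaller~\cite{GNW21,GIKL24}. For small $\varepsilon_1$, Arunachalam and Dutt~\cite{AD24} reduced its soundness to an inverse theorem for a Gowers norm. The exponent in that theorem determines the gap that the test is known to tolerate.

\paragraph{Gowers norm and inverse theorems.}
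For $\ket{\psi}=\sum_x\psi(x)\ket{x}$, put $\partial_h\psi(x)=\psi(x+h)\overline{\psi(x)}$ and
\[
\gowers{\ket{\psi}}{3}^8=\sum_{x,h_1,h_2,h_3\in\FF_2^n}\partial_{h_1}\partial_{h_2}\partial_{h_3}\psi(x).
\]
This is one of the moments of the Pauli spectrum. With $W_x$ ranging over the Weyl operators, set
\[
Q_k=2^{-n}\sum_{x\in\FF_2^{2n}}|\langle\psi|W_x|\psi\rangle|^{2k}\qquad(k\geq1\text{ real}).
\]
Then $Q_1=1$ and $Q_2=\gowers{\ket{\psi}}{3}^8$~\cite[Lemma~3.3]{AD24}, while $Q_3$ is the bias of the six-copy test. For $k>1$, the number $\frac{1}{1-k}\log Q_k$ is the stabilizer R\'enyi entropy of order $k$~\cite{LOH22}.

Polynomial inverse theorems were proved by Arunachalam, Bravyi and Dutt~\cite{ABD24}, by Bao, van Dordrecht and Helsen~\cite{BvDH24}, and by Mehraban and Tahmasbi~\cite{MT24}; see~\cite{BCDG26} for a recent survey. The smallest explicit exponent that we know of is the following.
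\begin{theorem}[{\cite[Theorem~22]{BvDH24}}]
Every pure state satisfies $\FS(\ket{\psi})=\Omega(Q_3^{112})$. Since $Q_3\geq Q_2^2$, the hypothesis $\gowers{\ket{\psi}}{3}^8\geq\gamma$ gives $\FS(\ket{\psi})=\Omega(\gamma^{224})$.
\end{theorem}
We make two improvements: $(i)$ we bring the exponent for the Gowers norm down to $8$, with no multiplicative constant, and $(ii)$ we show that the best exponent for $Q_k$ tends to $1$ as $k$ grows.
\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1]$. Every $n$-qubit pure state with $\gowers{\ket{\psi}}{3}^8\geq\gamma$ has $\FS(\ket{\psi})\geq\gamma^8$.
\end{theorem}
This is the case $k=2$ of an inequality that compares two moments.
\begin{theorem}\label{thm:moments}
For every $n$-qubit pure state and every real $k\geq2$,
\begin{equation}\label{eq:ratio}
\FS(\ket{\psi})\geq Q_k\cdot\big(Q_k/Q_{k/2}\big)^7.
\end{equation}
Consequently $\FS(\ket{\psi})\geq Q_3^{128/23}$, and
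\[
\FS(\ket{\psi})\geq Q_k^{C_k},\qquad\text{where}\quad C_k=\frac{1}{1-(7/8)^{\lfloor\log_2k\rfloor}}=1+O(k^{-0.19}).
\]
Conversely, there are no $k$, $c>0$ and $C<1$ such that $\FS(\ket{\psi})\geq c\,Q_k^C$ for all $n$ and all $\ket{\psi}$.
\end{theorem}
The analysis of the six-copy test in~\cite{BvDH24} requires $\varepsilon_2=O(\varepsilon_1^{672})$. Theorem~\ref{thm:moments} gives the same test a wider range.
\begin{theorem}\label{thm:tester}
If $\varepsilon_2\leq\varepsilon_1^{34}/48$, then $O(\varepsilon_1^{-12})$ repetitions of the six-copy test solve Problem~\ref{prob:test}, using $O(n\,\varepsilon_1^{-12})$ gates.
\end{theorem}

\section{Proof of main result}
The earlier proofs apply the Balog--Szemer\'edi--Gowers and polynomial Freiman--Ruzsa theorems to a set of large Pauli coefficients. We work with entropies throughout and prove the additive statements that we need. We first show that a random variable whose independent sum has little extra entropy is close to a subspace. We then allow the two summands to be dependent. Finally, we extract a suitable dependent pair from the state.

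\subsection{Notation}
For $x=(a,b)\in\FF_2^{2n}$, let $W_x=i^{a\cdot b}\bigotimes_jX^{a_j}Z^{b_j}$. These operators are Hermitian, $W_xW_y$ equals $W_{x+y}$ up to a phase, and $W_xW_y=(-1)^{[x,y]}W_yW_x$ for the symplectic form $[\cdot,\cdot]$. We write $K^\perp$ for the symplectic complement of a subspace $K$, and call $K$ isotropic if $K\subseteq K^\perp$. Logarithms are in base $2$. Fix $\ket{\psi}$ and put
\[
\alpha_x=\langle\psi|W_x|\psi\rangle\in[-1,1],\qquad p(x)=2^{-n}\alpha_x^2,\qquad m_k=-\log Q_k,\qquad f=-\log\FS(\ket{\psi}).
\]
The function $p$ is a probability distribution. The function $k\mapsto m_k$ is nondecreasing, vanishes at $1$, and is concave by H\"older's inequality.
\begin{fact}[\cite{GNW21}; {\cite[Corollary~7.4]{GIKL24}}]\label{fact:gnw}
For every $x$ we have $\sum_y(-1)^{[x,y]}p(y)=2^np(x)$. For every isotropic subspace $L$ we have $\FS(\ket{\psi})\geq p(L)$.
\end{fact}
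\begin{fact}[{\cite[Facts~2.4 and~2.5]{ABD24}}]\label{fact:abd}
If $K$ is a subspace with $\dim K-\dim(K\cap K^\perp)=2\ell$, then $2^np(K)\leq2^{-\ell}|K|$.
\end{fact}

We write $H$, $I$ and $D$ for Shannon entropy, mutual information and relative entropy. The coset of $K$ containing $X$ is denoted by $X/K$. We use submodularity in the following form: if $C$ is a function of $A$ and also a function of $B$, then
\begin{equation}\label{eq:submod}
H(C)\leq H(A)+H(B)-H(A,B).
\end{equation}
\begin{fact}[\cite{Tao10}; {\cite[Lemma~2.2]{GGMT25}}]\label{fact:zero}
Independent random variables $X,Y$ in a finite $\FF_2$-vector space satisfy $H(X+Y)\geq\frac12(H(X)+H(Y))$. Equality forces $X$ and $Y$ to be uniform on cosets of the same subspace.
\end{fact}

\paragraph{Sources.}
Let $G$ be an $\FF_2$-vector space of dimension $N$. A \emph{source} $\bX=(X\mid Z)$ on $G$ is a $G$-valued random variable $X$ together with side information $Z$, which takes values in a standard Borel space. We write $X_z$ for $X$ conditioned on $Z=z$, and regard an ordinary random variable as a source with constant side information. With $(X',Z')$ an independent copy of $(X,Z)$, define
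\[
h(\bX)=H(X\mid Z),\qquad d(\bX)=H(X+X'\mid Z,Z')-h(\bX)\geq0,\qquad e_{\bX}(K)=H(X\mid X/K,Z).
\]
The \emph{sum} and the \emph{fibre} of $\bX$ are the sources
\[
\bX^+=(X+X'\mid Z,Z'),\qquad\bX^-=(X\mid X+X',Z,Z').
\]
The chain rule gives $h(\bX^\pm)=h(\bX)\pm d(\bX)$. We abbreviate $(\bX^-)^+$ to $\bX^{-+}$, and so on.

For a subspace $K$, fix a linear projection $\pi:G\to K$. Define the source $\bX_K=(\pi X\mid X/K,Z)$ on $K$ and the source $\bX/K=(X/K\mid Z)$ on $G/K$. Their entropies add up to $h(\bX)$. Moreover $e_{\bX_K}(L)=e_{\bX}(L)$ for $L\subseteq K$, and $e_{\bX/K}(L/K)=e_{\bX}(L)-e_{\bX}(K)$ for $L\supseteq K$.

\paragraph{Slopes.}
Let $P$ be the least concave function on $[0,N]$ with $P(\dim K)\geq e_{\bX}(K)$ for all subspaces $K$. The \emph{slopes} of $\bX$ are the numbers $r_i=P(i)-P(i-1)$ for $1\leq i\leq N$. They are nonincreasing, they sum to $h(\bX)$, and
\begin{equation}\label{eq:extreme}
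r_1=\max_{K\neq0}\frac{e_{\bX}(K)}{\dim K}\leq1,\qquad r_N=\min_{K\neq G}\frac{h(\bX/K)}{\dim(G/K)}\geq0.
\end{equation}
We call $\bX$ \emph{semistable} if all its slopes are equal. For $t\in[0,1]$, put
\[
E_t(\bX)=\max_K\big(e_{\bX}(K)-t\dim K\big)=\sum_i\max(r_i-t,0).
\]
We measure how far $\bX$ is from a subspace by
\begin{equation}\label{eq:phi}
\Phi(\bX)=\sum_ir_i(1-r_i)=h(\bX)-2\int_0^1E_t(\bX)\,dt.
\end{equation}
Summing the inequality $r(1-r)\geq\min(r,t)-rt$ over the slopes gives
\begin{equation}\label{eq:tent}
\Phi(\bX)\geq(1-t)\,h(\bX)-E_t(\bX)\qquad(0\leq t\leq1).
\end{equation}

\subsection{Main lemma}
The additive input to our proof is the following inequality.
\begin{theorem}\label{thm:slopes}
Every source satisfies $\Phi(\bX)\leq2d(\bX)$. In particular, by~\eqref{eq:tent} with $t=\frac12$, every $G$-valued random variable $X$ admits a subspace $K$ with
\begin{equation}\label{eq:pfr}
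H(X/K)+\tfrac12\dim K-\tfrac12H(X)\leq2d(X).
\end{equation}
\end{theorem}
With a larger constant, \eqref{eq:pfr} is the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT25}. Liao~\cite[Theorem~4]{Liao24} obtained the constant $5$. Those proofs incur a loss linear in $d$ each time they pass to a sum or a fibre. We show that, for a minimal counterexample, the sum and the fibre are both semistable. The linear changes in $\Phi$ then cancel, and only a quadratic loss remains.

We begin with three facts. The first two are the fibring inequality and the endgame of~\cite{GGMT25}, and the third is a form of the Ruzsa triangle inequality. We include proofs because we need them with side information.
\begin{fact}\label{fact:fibring}
For every subspace $K$, we have $d(\bX)\geq d(\bX_K)+d(\bX/K)$.
\end{fact}
\begin{proof}
By the chain rule, and because conditioning reduces entropy,
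\[
H(X+X'\mid Z,Z')\geq H\big((X+X')/K\mid Z,Z'\big)+H(\pi X+\pi X'\mid X/K,X'/K,Z,Z').
\]
Now subtract $h(\bX)=h(\bX/K)+h(\bX_K)$.
\end{proof}

\begin{fact}\label{fact:endgame}
The quantity $J(\bX)=2d(\bX)-d(\bX^+)-d(\bX^-)$ is nonnegative. If $Y_z$ denotes the source $\bX^{-+}$ conditioned on the value $z$ of its side information, then $\Exp_zd(Y_z)\leq3J(\bX)$.
\end{fact}
\begin{proof}
Take four independent copies $(X_i,Z_i)$ of $(X,Z)$. Let $U=X_1+X_2$, $V=X_1+X_3$ and $W=U+V=X_2+X_3$. In this proof, $H$ and $I$ are always conditioned on $(X_1+X_2+X_3+X_4,Z_1,\dots,Z_4)$.

By symmetry, $U$, $V$ and $W$ have the same entropy $\lambda=h(\bX^{+-})=h(\bX)+d(\bX)-d(\bX^+)$. Also $H(V\mid U)=h(\bX^{-+})=h(\bX)-d(\bX)+d(\bX^-)$. Hence $J:=J(\bX)=I(U;V)\geq0$.

Let $V'$ be a conditionally independent copy of $V$, given $U$ and the conditioning variables, and let $W'=U+V'$. Then $H(U,V,V')=3\lambda-2J$. Since $V+V'=W+W'$, inequality~\eqref{eq:submod} gives
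\[
H(V+V')\leq H(V,V')+H(W,W')-H(U,V,V')\leq\lambda+2J.
\]
Therefore $\Exp_zd(Y_z)=H(V+V'\mid U)-H(V\mid U)\leq(\lambda+2J)-(\lambda-J)=3J$.
\end{proof}

\begin{fact}\label{fact:triangle}
For every source $\bX=(X\mid Z)$ and $t\in[0,1]$, we have $\Exp_zE_t(X_z)\leq E_t(\bX)+d(\bX)$.
\end{fact}
\begin{proof}
Take $X_z$ independent of $(X,Z)$. For every subspace $K$, the chain rule and further conditioning give
\[
H(X+X_z\mid Z)\geq H(X/K\mid Z)+H(X_z\mid X_z/K)=h(\bX)-e_{\bX}(K)+e_{X_z}(K).
\]
Thus $E_t(X_z)\leq E_t(\bX)+H(X+X_z\mid Z)-h(\bX)$. Now average over $z$.
\end{proof}

From now on, write $\varphi(r)=r(1-r)/2$.
\begin{claim}\label{claim:rigid}
Suppose that $\Phi\leq2d$ holds in every dimension below $N$, and let $\bX$ be a source in dimension $N\geq1$.
\begin{enumerate}
\item[(a)] If $\bX$ is not semistable, then $\Phi(\bX)\leq2d(\bX)$.
\item[(b)] Suppose that $\bX$ is semistable with slope $r$, and let $c\leq\min\{\varphi(r),d(\bX)/N\}$. Then every slope of $\bX^+$ is at least $r+c$, and every slope of $\bX^-$ is at most $r-c$.
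\end{enumerate}
\end{claim}
\begin{proof}
(a) Let $t_0=h(\bX)/N$, and let $K$ attain $E_{t_0}(\bX)$. This maximum is positive because $r_1>t_0$, so $K\neq0,G$. The choice of $K$ has two consequences.
\begin{itemize}
\item For $t\geq t_0$ we have $E_t(\bX/K)=0$. Also $E_t(\bX_K)\leq E_t(\bX)$.
\item For $t\leq t_0$ we have $E_t(\bX_K)=e_{\bX}(K)-t\dim K$. Adding $E_t(\bX/K)$ gives the maximum of $e_{\bX}(L)-t\dim L$ over $L\supseteq K$.
\end{itemize}
In both ranges, $E_t(\bX_K)+E_t(\bX/K)\leq E_t(\bX)$. By~\eqref{eq:phi}, the hypothesis and Fact~\ref{fact:fibring},
\[
\Phi(\bX)\leq\Phi(\bX_K)+\Phi(\bX/K)\leq2d(\bX_K)+2d(\bX/K)\leq2d(\bX).
\]

(b) Let $K\neq0,G$. By~\eqref{eq:extreme}, the slopes of $\bX/K$ are at least $r$ and those of $\bX_K$ are at most $r$. Both functions $s\mapsto s\pm\varphi(s)$ are increasing on $[0,1]$. Applying the hypothesis to $\bX/K$ and $\bX_K$ therefore gives
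\begin{align*}
h(\bX^+/K)&=h(\bX/K)+d(\bX/K)\geq(r+\varphi(r))\dim(G/K),\\
e_{\bX^-}(K)&=h(\bX_K)-d(\bX_K)\leq(r-\varphi(r))\dim K.
\end{align*}
The equality in the second line holds because $(X/K,\,X+X')$ and $(X/K,\,X'/K,\,\pi X+\pi X')$ determine each other. For the whole space we have $h(\bX^\pm)/N=r\pm d(\bX)/N$. The assertion now follows from~\eqref{eq:extreme}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slopes}]
Suppose that the theorem fails, and let $N\geq1$ be the least dimension in which it does. In this proof, $h$, $d$, $E_t$, $\Phi$ and $J$ are all divided by $N$.

\emph{Step 1: an extremal source.}
The numbers $e_{\bX}(K)$ and $d(\bX)$ depend only on the distribution $\mu$ of the conditional law of $X$ given $Z$. This is a Borel probability measure on the simplex of distributions on $G$, and every such measure arises from a source. These numbers are integrals of continuous functions against $\mu$ or $\mu\otimes\mu$. By weak compactness, some source $\bX$ maximizes $\Phi/2-d$. Call the maximum $\Delta>0$, so that
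\begin{equation}\label{eq:max}
d(\bY)\geq\Phi(\bY)/2-\Delta\qquad\text{for every source $\bY$ on $G$.}
\end{equation}
By Claim~\ref{claim:rigid}(a), $\bX$ is semistable, say with slope $r$. Put $\delta=d(\bX)=\varphi(r)-\Delta$.

We have $\delta>0$. Otherwise, by Fact~\ref{fact:zero} and continuity, all laws in the support of $\mu$ would be uniform on cosets of one subspace. Every slope would then be $0$ or $1$, giving $\Phi(\bX)=0$ and $\Delta=0$.

\emph{Step 2: the sum and the fibre.}
Apply Claim~\ref{claim:rigid}(b) with the constant $\delta$. The resulting bounds on the slopes of $\bX^\pm$ equal the means of those slopes. Hence $\bX^+$ and $\bX^-$ are semistable, with slopes $r+\delta$ and $a:=r-\delta$. Put $c=\varphi(a)-\Delta$. By~\eqref{eq:max},
\[
d(\bX^+)\geq\varphi(r+\delta)-\Delta,\qquad d(\bX^-)=c+\eta\quad\text{for some }\eta\geq0.
\]
The identity $2\varphi(s)-\varphi(s+b)-\varphi(s-b)=b^2$ now gives
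\begin{equation}\label{eq:J}
J(\bX)\leq\delta^2-\eta.
\end{equation}
Let $v=(r+a-1)/2\in[-\frac12,\frac12]$. Then $c-\delta=\varphi(a)-\varphi(r)=\delta v$, so $c=\delta(1+v)>0$.

\emph{Step 3: the sum of the fibre.}
Let $\bY=\bX^{-+}$, $t=a+c$ and $t'=a-c$. We have $h(\bY)=t+\eta$ and $h(\bX^{--})=t'-\eta$, so $0\leq t'\leq t\leq1$. Apply Claim~\ref{claim:rigid}(b) to $\bX^-$ with the constant $c$. The slopes of $\bY$ are at least $t$, and those of $\bX^{--}$ are at most $t'$. Thus
\[
E_t(\bY)=\eta,\qquad\Phi(\bX^{--})\geq(1-t')(t'-\eta)\geq2\varphi(t')-\eta.
\]
Using $J(\bX^-)\geq0$, then~\eqref{eq:max}, and then $2\varphi(a)-\varphi(t')=\varphi(t)+c^2$, we get
\[
d(\bY)\leq2d(\bX^-)-d(\bX^{--})\leq2\big(\varphi(a)-\Delta+\eta\big)-\varphi(t')+\tfrac12\eta+\Delta=\varphi(t)+c^2-\Delta+\tfrac52\eta.
\]
Next we fix the side information of $\bY$. By~\eqref{eq:tent} and Fact~\ref{fact:triangle},
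\[
\Exp_z\Phi(Y_z)\geq(1-t)(t+\eta)-\eta-d(\bY)\geq\varphi(t)-c^2+\Delta-\tfrac72\eta.
\]
Combining~\eqref{eq:J}, Fact~\ref{fact:endgame}, and~\eqref{eq:max} for each $Y_z$ gives
\[
3\delta^2-3\eta\geq\Exp_zd(Y_z)\geq\tfrac12\big(\varphi(t)-\Delta-c^2\big)-\tfrac74\eta.
\]
Since $\eta\geq0$, it follows that
\begin{equation}\label{eq:final}
\varphi(t)-\Delta\leq6\delta^2+c^2.
\end{equation}

\emph{Step 4: the contradiction.}
Put $y=r-\frac12$. Then $v=y-\delta/2$, $t=r+\delta v$ and $\delta\leq\varphi(r)=\frac18-\frac12y^2$. The left side of~\eqref{eq:final} equals $\delta-\delta vy-\frac12\delta^2v^2$. Dividing~\eqref{eq:final} by $\delta$, and then using $v\leq y$ and $v^2\leq\frac14$, we obtain
\begin{align*}
1&\leq y^2+\delta\Big(7+2v+\tfrac32v^2-\tfrac12y\Big)\leq y^2+\delta\Big(\tfrac{59}{8}+\tfrac32|y|\Big)\\
&\leq\tfrac{59}{64}+\tfrac{3}{16}|y|-\tfrac{43}{16}y^2\leq\tfrac{59}{64}+\tfrac{9}{2752}<1.
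\end{align*}
This contradiction proves the theorem.
\end{proof}

\subsection{From subspaces to stabilizer fidelity}
We now take $G=\FF_2^{2n}$, and all random variables have finite range. Adapting a functional of Liao~\cite[Section~4]{Liao24} to the distribution $p$, define
\[
R(X)=\inf_\nu D(X\,\|\,p*\nu)+\tfrac12\big(H(X)-n\big),
\]
where $\nu$ ranges over distributions on $G$. This functional is invariant under translation. It is bounded for fixed $n$, as one sees by taking $\nu$ uniform. Write $R(X\mid Z)=\Exp_zR(X_z)$. For jointly distributed $X,Y$, which may be dependent, let
\[
s(X,Y)=H(X+Y)-\tfrac12\big(H(X)+H(Y)\big).
\]
\begin{theorem}\label{thm:pairs}
Every pair $(X,Y)$ of $G$-valued random variables satisfies
\[
f\leq R(X)+R(Y)+7\,s(X,Y)+12\,I(X;Y).
\]
\end{theorem}
The proof needs one fact about $R$ and one claim. The claim combines Theorem~\ref{thm:slopes} with the stabilizer covering argument of~\cite{ABD24,BvDH24}, arranged so that no constant factor is lost.

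\begin{fact}\label{fact:R}
For jointly distributed $X,Y,Z$, we have $|R(X\mid Z)-R(X)|\leq\frac12I(X;Z)$ and
\begin{equation}\label{eq:Rsum}
R(X+Y)\leq R(X)+I(X;Y)+\tfrac12\big(H(X+Y)-H(X)\big).
\end{equation}
\end{fact}
\begin{proof}
Let $R_0(X)=\inf_\nu D(X\|p*\nu)$. Joint convexity of $D$ gives $R_0(X)\leq\Exp_zR_0(X_z)$. The identity $\Exp_zD(X_z\|p*\nu)=D(X\|p*\nu)+I(X;Z)$ gives $\Exp_zR_0(X_z)\leq R_0(X)+I(X;Z)$. The first assertion follows because $H(X\mid Z)=H(X)-I(X;Z)$.

By translation invariance, $R(X+Y\mid Y)=R(X\mid Y)$. Two applications of the first assertion give $R(X+Y)\leq R(X)+\frac12I(X;Y)+\frac12I(X+Y;Y)$. Finally, $I(X+Y;Y)=H(X+Y)-H(X)+I(X;Y)$.
\end{proof}

\begin{claim}\label{claim:indep}
Every $G$-valued random variable $X$ satisfies $f/2\leq R(X)+2d(X)$.
\end{claim}
\begin{proof}
Let $K$ be any subspace. By Fact~\ref{fact:gnw}, every coset of $K$ satisfies
\begin{equation}\label{eq:coset}
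p(K+x)=2^{-n}|K|\sum_{y\in K^\perp}(-1)^{[x,y]}p(y)\leq p(K).
\end{equation}
Let $K_0=K\cap K^\perp$ and $\dim(K/K_0)=2\ell$. Applying~\eqref{eq:coset} to $K_0$ gives $p(K_0)\geq4^{-\ell}p(K)$.

A uniformly random maximal isotropic subspace $L$ of $K$ contains $K_0$. The symplectic group of $K/K_0$ is transitive on nonzero vectors, so $L$ contains each point of $K\setminus K_0$ with probability $1/(2^\ell+1)$. Facts~\ref{fact:gnw} and~\ref{fact:abd} yield
\[
\FS(\ket{\psi})\geq\Exp_Lp(L)=\frac{p(K)+2^\ell p(K_0)}{2^\ell+1}\geq2^{-\ell}p(K)\geq\frac{2^np(K)^2}{|K|}.
\]
Thus $-\log p(K)\geq\frac12(f+n-\dim K)$.

By~\eqref{eq:coset}, every coset of $K$ has mass at most $p(K)$ under $p*\nu$. Data processing then gives $D(X\|p*\nu)\geq-H(X/K)-\log p(K)$. Therefore
\[
R(X)\geq f/2-\Big(H(X/K)+\tfrac12\dim K-\tfrac12H(X)\Big).
\]
It remains to choose $K$ as in~\eqref{eq:pfr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
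We refine the entropic Balog--Szemer\'edi--Gowers argument of~\cite{Tao10,GGMT25} by keeping a mutual information $j$ that it discards. If $j$ is large, that argument improves. If $j$ is small, we have found another nearly independent pair.

Define
\[
\tau(X,Y)=\tfrac12\big(R(X)+R(Y)\big)+\tfrac72s(X,Y)+6I(X;Y),
\]
and let $\tau^*$ be its infimum over all pairs, which is finite. We must show that $\tau^*\geq f/2$.

Fix a pair. Abbreviate $s=s(X,Y)$ and $\iota=I(X;Y)$, and let $\bar H$ and $\bar R$ be the averages of $H$ and $R$ over $X$ and $Y$. Put $Z=X+Y$, and let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $Z$. Then
\[
H(Z)=\bar H+s,\qquad H(X\mid Z)=H(Y\mid Z)=\bar H-s-\iota,\qquad H(X,Y,X',Y')=3\bar H-s-2\iota.
\]
Set $A=X+X'=Y+Y'$, and note that $Z+A=X+Y'=X'+Y$. Let
\[
\theta=H(A)-H(Z),\qquad j=I(Z;A),\qquad\iota'=\tfrac12\big(I(X;X')+I(Y;Y')\big).
\]
Apply~\eqref{eq:submod} first to $(X,X')$ and $(Y,Y')$, and then to $(X,Y')$ and $(X',Y)$. This gives
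\begin{equation}\label{eq:theta}
\theta\leq2\iota-2\iota',\qquad H(Z+A)\leq H(Z)+2\iota.
\end{equation}

Consider first the conditioned variables $X_z$. We have
\[
\Exp_zd(X_z)=H(A\mid Z)-H(X\mid Z)=2s+\iota+\theta-j.
\]
Since $R(X\mid Z)=R(Y\mid Z)$, averaging Fact~\ref{fact:R} over $X$ and $Y$ gives $R(X\mid Z)\leq\bar R+\frac12(s+\iota)$. Claim~\ref{claim:indep}, averaged over $z$, now shows that
\begin{equation}\label{eq:opt1}
f/2\leq\bar R+\tfrac92s+\tfrac52\iota+2\theta-2j.
\end{equation}

Consider next the pair $(Z,A)$. Averaging~\eqref{eq:Rsum} over the roles of $X$ and $Y$, and using~\eqref{eq:theta}, we get
\[
R(Z)\leq\bar R+\iota+\tfrac12s,\qquad R(A)\leq\bar R+\iota'+\tfrac12(s+\theta)\leq\bar R+\iota+\tfrac12s.
\]
Also $s(Z,A)\leq2\iota-\theta/2$ by~\eqref{eq:theta}. Hence
\begin{equation}\label{eq:opt2}
\tau^*\leq\tau(Z,A)\leq\bar R+\tfrac12s+8\iota-\tfrac74\theta+6j.
\end{equation}

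Add~\eqref{eq:opt1} and~\eqref{eq:opt2} with weights $\frac34$ and $\frac14$. The terms in $j$ cancel, and $\theta\leq2\iota$ gives
\[
\tfrac38f+\tfrac14\tau^*\leq\bar R+\tfrac72s+\tfrac{31}{8}\iota+\tfrac{17}{16}\theta\leq\bar R+\tfrac72s+6\iota=\tau(X,Y).
\]
Taking the infimum over $(X,Y)$ yields $\tau^*\geq f/2$.
\end{proof}

\subsection{Putting everything together}
\paragraph{Inverse theorem.}
Fix a real $k\geq2$. The Hermitian operator
\[
M=2^{-n}\sum_x\operatorname{sgn}(\alpha_x)\,|\alpha_x|^{2k-1}W_x
\]
has $\langle\psi|M|\psi\rangle=Q_k$, so $\langle\psi|M^2|\psi\rangle\geq Q_k^2$. Expanding $M^2$ and taking absolute values gives
\[
\Lambda:=\sum_{x,y}|\alpha_x|^{2k-1}|\alpha_y|^{2k-1}|\alpha_{x+y}|\geq4^nQ_k^2.
\]
Let $(X,Y)$ take the value $(x,y)$ with probability equal to the corresponding summand divided by $\Lambda$. Then $X$ and $Y$ have the same law. The numbers $u=-\Exp\log\alpha_X^2$ and $w=-\Exp\log\alpha_{X+Y}^2$ are finite and nonnegative, and
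\begin{equation}\label{eq:joint}
H(X,Y)=\log\Lambda+(2k-1)u+\tfrac12w\geq2n-2m_k+(2k-1)u+\tfrac12w.
\end{equation}
Compare $X$ with the distribution proportional to $|\alpha_x|^{2k}$, and $X+Y$ with the distribution proportional to $|\alpha_x|^{k}$. Since relative entropy is nonnegative, there is a $\sigma\geq0$ with
\begin{equation}\label{eq:gibbs}
H(X)=n-m_k+ku-\sigma,\qquad H(X+Y)\leq n-m_{k/2}+\tfrac k2w.
\end{equation}
Write $\iota=I(X;Y)=2H(X)-H(X,Y)$. From~\eqref{eq:joint} and~\eqref{eq:gibbs} we get $\iota\leq u-\frac12w-2\sigma$. It follows that
\[
s(X,Y)\leq m_k-m_{k/2}-k\big(u-\tfrac12w\big)+\sigma\leq m_k-m_{k/2}-k\iota-(2k-1)\sigma.
\]
Next, $D(X\|p)=n+u-H(X)$. Taking $\nu$ to be the point mass at $0$ in the definition of $R$ gives
\[
R(X)+R(Y)\leq n+2u-H(X)=m_k-(k-2)u+\sigma\leq m_k+\sigma.
\]
Substituting these bounds into Theorem~\ref{thm:pairs}, we obtain
\begin{equation}\label{eq:log}
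f\leq m_k+7(m_k-m_{k/2})-(7k-12)\iota-(14k-8)\sigma\leq8m_k-7m_{k/2}.
\end{equation}
This is~\eqref{eq:ratio}. For $k=2$ it reads $f\leq8m_2$, which proves Theorem~\ref{thm:main}.

\paragraph{Higher moments.}
Concavity gives $m_{3/2}\geq m_2/2\geq f/16$. Hence~\eqref{eq:log} with $k=3$ gives $f\leq8m_3-\frac{7}{16}f$, that is, $f\leq\frac{128}{23}m_3$.

For general $k$, rewrite~\eqref{eq:log} as
\[
f-m_k\leq\tfrac78\,(f-m_{k/2}).
\]
Starting from $m_1=0$, induction gives $f-m_{2^\ell}\leq(7/8)^\ell f$. With $\ell=\lfloor\log k\rfloor$ we have $m_k\geq m_{2^\ell}$, and so $f\leq C_km_k$. The estimate on $C_k$ holds because $\log(8/7)>0.19$.

For the converse, the term $x=0$ shows that $Q_k\geq2^{-n}$ for every state. A Haar-random state has fidelity at least $y$ with a fixed state with probability $(1-y)^{2^n-1}$, and there are at most $2^{n(2n+1)}$ stabilizer states. By a union bound, some state has $\FS(\ket{\psi})=O(n^22^{-n})$. Letting $n\to\infty$ rules out every exponent $C<1$. Theorem~\ref{thm:moments} is now proved.

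\paragraph{Tolerant tester.}
The test of~\cite{GNW21} draws $x\sim p*p$ by Bell difference sampling on four copies. It then measures $W_x$ on two more copies and accepts if the outcomes agree. It uses $O(n)$ gates and accepts with probability $\frac12(1+\Exp_{x\sim p*p}\alpha_x^2)$. By Fact~\ref{fact:gnw}, this expectation equals $\sum_yp(y)\alpha_y^4=Q_3$.

If $L$ is the Lagrangian subspace of a closest stabilizer state, then $\FS(\ket{\psi})\leq2^{-n}\sum_{x\in L}|\alpha_x|\leq Q_3^{1/6}$. So $\FS(\ket{\psi})\geq\varepsilon_1$ implies $Q_3\geq\varepsilon_1^6$. In the other case,
\[
Q_3^{128/23}\leq\FS(\ket{\psi})\leq\varepsilon_1^{34}/48\leq(\varepsilon_1^6/2)^{128/23},
\]
so $Q_3\leq\varepsilon_1^6/2$. By Hoeffding's inequality, $O(\varepsilon_1^{-12})$ repetitions separate the two cases. This proves Theorem~\ref{thm:tester}.

\subsection{Discussion}
\paragraph{Comparison to earlier techniques.}
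Several ideas used above come from elsewhere, in addition to those credited where they appear. The slopes are those of the Harder--Narasimhan polygon~\cite{HN75} of the function $e_{\bX}$. The sum and the fibre are Ar{\i}kan's polar transforms~\cite{Ari09}, with the opposite sign convention. In dimension one, the sharp lower bound on $d(\bX)$ is given by Mrs.\ Gerber's lemma~\cite{WZ73}. Cohen and Zakharov~\cite{CZ25} also use the moves of~\cite{GGMT25} inside an induction, in order to treat sets of moderate doubling. Our use of $M^2$ is an operator version of the Cauchy--Schwarz argument showing that large Fourier coefficients have additive structure~\cite{Shk08}. The steps that we have not seen before are the use of semistability in Claim~\ref{claim:rigid}, the recursion in Theorem~\ref{thm:pairs}, and the two-moment inequality~\eqref{eq:ratio}.

\paragraph{What remains open.}
The best exponent for the Gowers norm lies between $1$ and $8$, and we have not determined it. Our proof is also nonconstructive. The algorithm of~\cite{ADGG26} finds, in polynomial time, a stabilizer state whose fidelity is polynomial in the optimum, and we do not know whether our exponents can be attained efficiently. Finally, Theorem~\ref{thm:tester} analyzes one particular test and does not address testing with an arbitrary additive gap.

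\end{document}
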